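# Convex State-Feedback Pole Clustering in Piecewise Smooth Non-Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal D$ be a region bounded by finitely many disjoint piecewise $C^2$ curves without cusps. It need not be convex or connected. We construct a convex design condition whose solutions are $\mathcal D$-stabilizing state-feedback controllers of order at most $n(N-1)$, and which yields every static $\mathcal D$-stabilizing gain. Here $n$ is the plant order and $N$ depends on $\mathcal D$ alone. The condition is a finite LMI when $\mathcal D$ is semialgebraic.

We then determine when no controller dynamics are needed. The substitution $K=YG^{-1}$ convexifies the static gains of all complex plants if and only if $\mathcal D$ is bounded by a single curve whose twist, a Möbius invariant, is at most $2\pi$. For real plants and symmetric regions, the same criterion holds among conditions invariant under orthogonal changes of coordinates. The non-convex discrete-time region of damping ratio greater than $\zeta$ has twist $8\arcsin\zeta$. It therefore has an exact static condition of this kind precisely when $\zeta\le1/\sqrt2$, and we give one as an explicit one-parameter family of LMIs.

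**Keywords**

$\mathcal D$-stability, Pole Clustering, Polynomial Matrix, LMI.

## 1 Introduction

Transient specifications are commonly expressed by requiring the closed-loop poles to lie in a region $\mathcal D$. Many useful regions are not convex. Separate time scales lead to disconnected regions, and a damping constraint in discrete time leads to a region bounded by logarithmic spirals.

Henrion, Bachelier and Šebek [5] obtained exact Linear Matrix Inequality (LMI) tests for the zeros of a polynomial matrix to lie in a large class of non-convex regions, by describing the complement of the region. They named intersections of regions as the main obstacle to their method. They also left design open, since their conditions then become bilinear. This paper asks for which regions design is in fact a convex problem.

The existing convex methods are of three kinds.

- Exact conditions for special regions. Chilali and Gahinet [2] treat convex LMI regions through the substitution $K=YX^{-1}$, see also [3]. Farges, Moze and Sabatier [4] treat the non-convex sector that arises for fractional-order systems.
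- Convex inner approximations of the region. This is the usual treatment of discrete-time damping [7, 17].
- Convex inner approximations of the set of controllers, built around a central polynomial [6] or an initial controller [16]. Multipliers can remove the dependence on such a guess, as in [13], but they range over an infinite-dimensional space.

To our knowledge, no exact condition of bounded order is available for general regions, and the regions allowing exact static design have not been identified. For regions bounded by finitely many disjoint piecewise $C^2$ curves without cusps, we prove the following.

- One central polynomial, depending only on the region, captures all static $\mathcal D$-stabilizing gains of all plants. The other solutions of the resulting convex condition are $\mathcal D$-stabilizing controllers of bounded order (Theorem 1). Corners created by intersections and by unions are both allowed.
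- The static gains alone are quotients $YG^{-1}$ over a convex set, for all complex plants, exactly when the boundary is one curve of twist at most $2\pi$. Above this value, no controllable plant has such a description of its complex gains. For real data the obstruction is proved for orthogonally invariant conditions (Theorem 2).
- The discrete-time damping region meets the criterion exactly when $\zeta\le1/\sqrt2$. In that range a decay-rate constraint can be added without loss (Theorem 3).

Several ingredients come from earlier work. Kronecker-structured LMIs tested on eigenvectors appear in [2, 5], numerical ranges of polynomial matrices in [9], and non-symmetric variables $G$ in [11]. Unions of regions are analyzed in [1]. The twist is built from the conformal angle of knot energy theory [8]. Finite LMIs are obtained from a theorem of Scheiderer [15]. Obstructions to convexification in other control problems are studied in [18].

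Section 2 states the problem and Section 3 describes the regions. The main results are proved in Section 4 and illustrated in Section 5.

**Notations:** $j$ is the imaginary unit, $M^\star$ is the conjugate transpose, and $\mathrm{He}\,M=(M+M^\star)/2$. The inequality $M\succ0$ means positive definiteness and $\otimes$ is the Kronecker product. A constant matrix is $\mathcal D$-stable if its eigenvalues lie in $\mathcal D$, and a square polynomial matrix is $\mathcal D$-stable if the zeros of its determinant do.

## 2 Problem Statement

Consider a plant $sx=Ax+Bu$ with $n$ states, where $s$ is the derivative or the shift. Data are complex unless stated otherwise. Take a controller $x=G(s)x_c$, $u=Y(s)x_c$, where $G$ is $n\times n$ and $G,Y$ have degree at most $N-1$. The closed loop is governed by the Diophantine expression

$$M(s)=(sI-A)G(s)-BY(s). \tag{1}$$

If the coefficient $G_{N-1}$ of $s^N$ in $M$ is invertible, then $YG^{-1}$ is proper and has a realization of order $n(N-1)$ whose closed-loop poles are the zeros of $M$. When $N=1$ the controller is a static gain.

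We look for a convex constraint on $M$ that guarantees $\mathcal D$-stability and loses no static gain. It will be derived from a scalar object.

**Definition 1** A *model of degree $N$* for $\mathcal D$ is an open convex cone $\mathcal C$ in the space of complex polynomials of degree at most $N$ such that

- (M1) every member of $\mathcal C$ has $N$ zeros in $\mathcal D$, counted with multiplicity;
- (M2) every point of $\mathcal D$ is a zero of some member of $\mathcal C$.

The model is *real* if it is invariant under conjugation of the coefficients.

For the negative results we allow any convex set, even one tailored to the plant.

**Definition 2** A *static convex description* for $(A,B)$ is a convex set of constant pairs $(G,Y)$, with $G$ invertible, whose quotients $YG^{-1}$ are exactly the complex gains $K$ for which $A+BK$ is $\mathcal D$-stable.

## 3 Stability Regions

### 3.1 Piecewise Smooth Regions

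A *region* is a non-empty open set $\mathcal D\subset\mathbb C$ whose boundary $\Gamma$ in the Riemann sphere consists of finitely many disjoint piecewise $C^2$ Jordan curves without cusps, each having $\mathcal D$ on one side only. Its complement in the sphere is $\mathcal D^C$. Examples are conic sectors, and unions and intersections of disks and ellipses in general position. A region is *symmetric* if it is invariant under conjugation.

A Möbius map sending an interior point of $\mathcal D^C$ to infinity makes $\mathcal D$ bounded. After clearing denominators, it acts linearly on polynomials of degree at most $N$ and on pencils, and it moves their zeros accordingly. It therefore preserves models and convex sets of pencils. If $\mathcal D$ is symmetric, the map can be taken real. Indeed, the interior of $\mathcal D^C$ near infinity is connected and symmetric, so it meets the real axis. **In all proofs we assume that $\mathcal D$ is bounded.**

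Orient $\Gamma$ with $\mathcal D$ on the left. Each junction of two $C^2$ pieces is called a corner. The tangent turns there by an angle $\gamma\in(-\pi,\pi)$, and the corner is *convex* if $\gamma>0$.

Near a convex corner, the closure of $\mathcal D$ is, in suitable orthogonal coordinates, the epigraph of a function $f$ such that $f(x)+Cx^2$ is convex for some constant $C$. Near any other point of $\Gamma$, the same holds for $\mathcal D^C$. For such an epigraph $E$, the subgradient inequality gives, locally,

$$\mathrm{Re}\,[\nu^\star(s'-s)]\le C|s'-s|^2,\qquad s\in\partial E,\quad s'\in E. \tag{2}$$

Here $\nu$ is an outer unit normal of $E$ at $s$. At a corner it is any unit vector between the two one-sided normals.

### 3.2 The Twist

Suppose that $\Gamma$ is a single curve, with an $\ell$-periodic parametrization $z(t)$. For $a<b<a+\ell$, let $\chi(a,b)$ be a continuous argument of $z(b)-z(a)$. Away from corners, let $\tau(a)=\lim_{b\downarrow a}\chi(a,b)$ be the tangent angle. It jumps by $\gamma$ at a corner. The theorem of turning tangents gives

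$$\tau(t+\ell)=\tau(t)+2\pi,\qquad \chi(b,a+\ell)=\chi(a,b)+\pi. \tag{3}$$

A chord makes the angles $\chi(a,b)-\tau(a)$ and $\tau(b)-\chi(a,b)$ with the curve at its two ends. Their difference is

$$\omega(a,b)=2\chi(a,b)-\tau(a)-\tau(b).$$

By (3), $\omega(b,a+\ell)=\omega(a,b)$.

**Definition 3** The *twist* of $\mathcal D$ is

$$\mathrm{tw}\,\mathcal D=\sup\ \frac1k\sum_{i=1}^{m}|\omega(t_{i-1},t_i)|.$$

The supremum is over all integers $k\ge1$ and all chains $t_0<\dots<t_m=t_0+k\ell$ that avoid the corners and have steps shorter than $\ell$.

A Möbius map changes $\chi(a,b)$ by a term $f(a)+f(b)$ with $f$ continuous, and changes $\tau$ by $2f$. Hence it leaves $\omega$ unchanged. Reversing the orientation does not affect $|\omega|$ either. The twist is thus well defined for unbounded regions, and it is the same on both sides of a curve.

A *majorant of mass $T$* is a real function $\mu$, defined outside a periodic discrete set containing the corners, such that

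$$\mu(t+\ell)=\mu(t)+T,\qquad \mu(b)-\mu(a)\ge|\omega(a,b)|\quad\text{for } a<b<a+\ell. \tag{4}$$

In particular, a majorant is non-decreasing.

**Lemma 1**

(a) *A majorant of mass $T$ exists if and only if $\mathrm{tw}\,\mathcal D\le T$.*

(b) *Every majorant jumps by at least $|\gamma|$ at a corner.*

(c) *If $\mathrm{tw}\,\mathcal D\le2\pi$, there is a majorant of mass $2\pi$ with all jumps at most $\pi$.*

**Proof** (a) By continuity of $\omega$, chains may be taken in the domain of $\mu$. Summing (4) along them gives $\mathrm{tw}\,\mathcal D\le T$.

For the converse we use the construction of potentials from cyclic monotonicity [14]. Fix $t_0$. Let $\mu(t)$ be the supremum of $\sum|\omega(t_{i-1},t_i)|-kT$ over all integers $k$ and all chains from $t_0$ to $t+k\ell$. If $t<t_0+k_0\ell$, any such chain can be prolonged to $t_0+(k+k_0)\ell$, so $\mu(t)\le k_0T$ is finite. Shifting $k$ gives the first relation in (4), and appending a step gives the second.

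(b) Let $a$ increase to the corner, and then let $b$ decrease to it. Then $\omega(a,b)\to\gamma$.

(c) Take a majorant of mass $2\pi$. It has at most one jump $J>\pi$ per period. Lower this jump to $\pi$, insert a jump $J-\pi$ at a point of continuity, and remove both points from the domain. Only intervals $(a,b)$ containing the lowered jump need checking. For these, the new increment is at least

$$\pi>2\pi-J\ge\mu(a+\ell)-\mu(b)\ge|\omega(a,b)|.\qquad\square$$

### 3.3 Relation to Standard Regions

For a convex region, both angles between a chord and the curve are non-negative. Hence $\tau$ is a majorant and the twist is at most $2\pi$. The same bound follows for exteriors of convex regions and for Möbius images of either kind. This accounts for the sector in [4].

By Lemma 1(b), the twist is at least $\sum|\gamma|$. Since $\sum\gamma=2\pi$ for a bounded polygon, such a polygon has twist at most $2\pi$ only if it is convex. Curved boundaries behave differently, as Section 5.2 shows.

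## 4 Convex Formulation of the Problem

In Section 4.1 we show that a scalar model yields a design condition in every dimension. In Section 4.2 we construct a model for every region. In Section 4.3 we characterize the regions with a model of degree one.

The models constructed there have the form

$$\mathcal C=\{m:\ \mathrm{Re}\,[w(s)m(s)]>0\ \text{ on }\Gamma\}, \tag{5}$$

where the weight $w$ has one-sided limits everywhere. Inequalities on $\Gamma$ are always imposed for both one-sided limits. These limits form a compact family, so (5) is open.

### 4.1 From Polynomials to Polynomial Matrices

Given a model $\mathcal C$, let $\mathcal C_n$ be the convex set of $n\times n$ polynomial matrices $M$ of degree at most $N$ such that $v^\star M(s)v\in\mathcal C$ for all $v\ne0$. For the cone (5), this reads

$$\mathrm{He}\,[w(s)M(s)]\succ0\quad\text{on }\Gamma. \tag{6}$$

**Lemma 2** *Let $\mathcal C$ be a model of degree $N$.*

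(a) *Every $M\in\mathcal C_n$ is $\mathcal D$-stable, and its coefficient of $s^N$ is invertible.*

(b) *For every $\mathcal D$-stable $F$ there is $G(s)$ of degree $N-1$ such that $(sI-F)G(s)\in\mathcal C_n$. If $F$ and the model are real, $G$ can be taken real.*

**Proof** (a) If $M(\lambda)v=0$ with $v\neq0$, then $\lambda$ is a zero of $v^\star Mv$, so $\lambda\in\mathcal D$. A null vector $v$ of the coefficient of $s^N$ would make $v^\star Mv$ violate (M1).

(b) Let $\Lambda=\mathrm{diag}(\lambda_i)$ list the eigenvalues of $F$. By (M2), choose polynomials $x_\lambda$ with $(s-\lambda)x_\lambda\in\mathcal C$, and put $X=\mathrm{diag}(x_{\lambda_i})$. Since $\mathcal C$ is a convex cone, $(sI-\Lambda)X\in\mathcal C_n$.

By rescaling a Jordan basis, write $F=V(\Lambda+E)V^{-1}$ with $E$ as small as we wish. The set $\mathcal C_n$ is open and invariant under congruence. Hence $G=VXV^\star$ satisfies

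$$(sI-F)G=V(sI-\Lambda-E)XV^\star\in\mathcal C_n .$$

In the real case, choose $x_{\lambda^\star}$ conjugate to $x_\lambda$. For real $\lambda$ this is achieved by averaging $x_\lambda$ with its conjugate. Take real Jordan chains for real eigenvalues and conjugate chains for conjugate eigenvalues. Conjugation then permutes the terms of $G=\sum_i x_{\lambda_i}v_iv_i^\star$, where the $v_i$ are the columns of $V$. $\square$

To obtain finite LMIs we use two published facts. The closed convex hull of a semialgebraic set of dimension at most one is a projected spectrahedron [15]. The dual cone of a projected spectrahedron is a projected spectrahedron [10].

**Lemma 3** *Suppose that (5) is a model and that $\Gamma$ and $w$ are semialgebraic. There are constant matrices $L_i$ and $R_k=R_k^\star$, independent of $n$, such that Lemma 2 remains true when $\mathcal C_n$ is replaced by the set of $M=\sum M_is^i$ satisfying*

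$$\mathrm{He}\sum_{i=0}^NL_i\otimes M_i+\sum_kR_k\otimes P_k\succ0 \tag{7}$$

*for some Hermitian matrices $P_k$.*

**Proof** The functionals defining (5) form a compact semialgebraic set of dimension at most one, and $\mathcal C$ is the interior of its dual cone. This dual cone is therefore the projection of a spectrahedron.

Restrict the defining LMI to the affine hull of the spectrahedron and remove the common kernel. The strict LMI then defines the relative interior, which projects onto $\mathcal C$. Multiply the constant term by a new positive variable. This represents $\mathcal C$ by (7) with $n=1$.

For general $n$, compressing (7) by $I\otimes v$ shows that its solutions $M$ lie in $\mathcal C_n$. They form an open, convex, congruence-invariant set that contains all diagonal matrices with entries in $\mathcal C$. The proof of Lemma 2 uses nothing else. $\square$

### 4.2 A Universal Central Polynomial

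We first define a weight that compensates for the convex corners. Choose $r$ so small that the disks of radius $r$ about these corners are disjoint, and each meets $\Gamma$ in one arc with no other corner. Put $y=1$ outside the disks. In the disk about the corner $p$, put

$$y(s)=1\mp j\,\Big(1-\frac{|s-p|}{r}\Big)\tan\frac\gamma2,$$

with the upper sign after $p$ and the lower sign before $p$.

Then $\mathrm{Re}\,y=1$, and $y$ is Lipschitz away from the convex corners. Let $\nu(s)$ be the outer unit normal of $\mathcal D$. At a convex corner the jumps of $y$ and $\nu$ cancel, so $y\nu$ is Lipschitz near that corner.

**Lemma 4** *There is $\rho>0$ with the following property. For every $\lambda\in\mathcal D$ there is $c\in\mathcal D$ with $|c-\lambda|=\rho$ and*

$$\mathrm{Re}\Big[y(s)^\star\,\frac{s-c}{s-\lambda}\Big]\ge\frac12\quad\text{on }\Gamma. \tag{8}$$

**Proof** We claim that there is $C_1>0$ such that every $\lambda\in\mathcal D$ has a unit complex number $\xi$ with

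$$\mathrm{Re}\,[\xi^\star y(s)(s-\lambda)]\ge-C_1|s-\lambda|^2\quad\text{on }\Gamma. \tag{9}$$

Since $y$ is bounded, it is enough to treat $|s-\lambda|<r_0$ for a fixed small $r_0$. Let $s_0$ be a point of $\Gamma$ nearest to $\lambda$, so that $|s-s_0|\le2|s-\lambda|$. All constants below are uniform by compactness.

Suppose that $\lambda$ lies in a fixed small disk about a convex corner. Let $\xi$ be the direction of $(y\nu)(s_0)$. Then

$$\xi^\star y(s)=|y(s_0)|\,\nu(s)^\star+O(|s-\lambda|),$$

and (9) follows from (2) applied to the closure of $\mathcal D$.

Otherwise, for $r_0$ small, the points $s$ and $s_0$ stay away from the convex corners. Put $\nu_0=(s_0-\lambda)/|s_0-\lambda|$ and let $\xi$ be the direction of $y(s_0)\nu_0$. Then

$$\xi^\star y(s)=|y(s_0)|\,\nu_0^\star+O(|s-\lambda|).$$

Since $-\nu_0$ is an outer normal of $\mathcal D^C$ at $s_0$, inequality (2) gives

$$\mathrm{Re}\,[\nu_0^\star(s-\lambda)]\ge\mathrm{Re}\,[\nu_0^\star(s-s_0)]\ge-4C|s-\lambda|^2 .$$

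This proves (9).

Take $\rho=1/(2C_1)$ and $c=\lambda-\rho\xi$. The left side of (8) equals

$$1+\rho\,\frac{\mathrm{Re}\,[\xi^\star y(s)(s-\lambda)]}{|s-\lambda|^2}\ge\frac12 .$$

On the segment $(\lambda,c]$ the ratio in (8) is real and non-positive. This segment therefore misses $\Gamma$, and $c\in\mathcal D$. $\square$

**Theorem 1** *Every region $\mathcal D$ has a model $\mathcal C$ of some degree $N$. For every plant $(A,B)$ of any order $n$, consider the convex condition*

$$(sI-A)G(s)-BY(s)\in\mathcal C_n,\qquad \deg G,\ \deg Y\le N-1. \tag{10}$$

(a) *Every solution gives a $\mathcal D$-stabilizing controller $YG^{-1}$ of order at most $n(N-1)$.*

(b) *Every static $\mathcal D$-stabilizing gain equals $YG^{-1}$ for some solution.*

*If $\mathcal D$ is semialgebraic, (10) can be replaced by a finite LMI (7). If $\mathcal D$ is symmetric, real gains of real plants are obtained from real solutions.*

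**Proof** Choose $0<\varepsilon<\rho$ with $\max|y|\cdot\varepsilon/(\rho-\varepsilon)<1/2$. Choose $c_1,\dots,c_N\in\mathcal D$ such that every point of $\mathcal D$ is within $\varepsilon$ of one of them. Put

$$q(s)=\prod_{k=1}^N(s-c_k),$$

and define $\mathcal C$ by (5) with $w=y/q$.

Let $m\in\mathcal C$. Since $\mathrm{Re}\,y=1$, the function $m/q$ omits $(-\infty,0]$ on $\Gamma$. By the argument principle, $m$ has as many zeros in $\mathcal D$ as $q$. This is (M1).

Given $\lambda\in\mathcal D$, take $c$ from Lemma 4 and $c_k$ within $\varepsilon$ of $c$. With $\beta=(\lambda-c)/(\lambda-c_k)$ we have

$$\beta\,\frac{s-c_k}{s-\lambda}=\frac{s-c}{s-\lambda}+\beta-1,\qquad|\beta-1|\le\frac{\varepsilon}{\rho-\varepsilon}.$$

By (8), the product of the left side with $y^\star$ has positive real part on $\Gamma$. Taking reciprocals shows that

$$m(s)=\frac{(s-\lambda)\,q(s)}{\beta\,(s-c_k)}$$

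belongs to $\mathcal C$. This is (M2).

Statement (a) is Lemma 2(a). Statement (b) is Lemma 2(b) with $F=A+BK$ and $Y=KG$. The weight is semialgebraic when $\mathcal D$ is, so Lemma 3 applies. If $\mathcal D$ is symmetric, then $y(s^\star)=y(s)^\star$, and a symmetric choice of the $c_k$ gives a real model. $\square$

Thus, for a bounded region, any polynomial whose zeros form a fine enough net of the region is a lossless central polynomial. Since (10) is affine in the plant, we also obtain a sufficient condition for robust design.

**Corollary 1** *If one pair $(G,Y)$ satisfies (10) for finitely many plants, then $YG^{-1}$ $\mathcal D$-stabilizes every plant in their convex hull.*

### 4.3 Static Gains

#### 4.3.1 Necessity

**Lemma 5** *If the scalar plant $A=0$, $B=1$ has a static convex description, then $\Gamma$ is a single curve.*

**Proof** Here $\mathcal D$ is the image of a convex set $\mathcal S\subset\mathbb C^2$ under $(g,h)\mapsto h/g$, so it is connected. If $\Gamma$ has several components, then $\mathcal D^C$ has a bounded component $E$, which contains a disk.

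There is a closed polygon in $\mathcal D$ that winds once around $E$ and whose sides lie on lines meeting $E$. Indeed, the disk subtends an angle bounded below from all points of $\mathcal D$, so any loop can be approximated by a zigzag of such sides.

Lift the vertices to $\mathcal S$ and join consecutive lifts by segments. The resulting loop is contractible in $\mathcal S$, so its image in $\mathcal D$ does not wind around $E$.

Each segment maps onto the corresponding side, or onto a circular arc with the same endpoints. In the second case, the arc and the side enclose a set that meets the line of the side only along the side. The connected set $E$ misses the arc and the side, and it meets this line. Hence it lies outside the enclosed set. The image loop therefore winds once around $E$, a contradiction. $\square$

In the rest of Section 4.3.1 and in Section 4.3.2, $\Gamma$ is a single curve. The set of pairs $(\lambda,t)$ with $\lambda\in\mathcal D\cup\Gamma$ and $\lambda\neq z(t)$ is simply connected. On it, let $\psi(\lambda,t)$ be the continuous argument of $\lambda-z(t)$ such that

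$$\psi(z(b),a)=\chi(a,b)\quad\text{for }a<b<a+\ell.$$

It increases by $2\pi$ when $t$ increases by $\ell$. For fixed $t$ it is harmonic in $\mathcal D$. It is also bounded, because a short segment issuing from $z(t)$ lies outside $\mathcal D$.

**Lemma 6** *Let $\mathcal P$ be a convex set of $n\times n$ pencils $H-sG$ with no zeros on $\Gamma$. Suppose that for each $\lambda\in\mathcal D$ it contains a pencil $P_\lambda$ whose determinant is a constant multiple of $(\lambda-s)^n$. Then $\mathrm{tw}\,\mathcal D\le2\pi$.*

**Proof** Let $\Phi(P,t)$ be a continuous argument of $\det P(z(t))$ on the convex set $\mathcal P\times\mathbb R$. Along a segment of $\mathcal P$, this determinant is a non-vanishing polynomial of degree at most $n$ in the parameter of the segment. Each of its linear factors turns by less than $\pi$. Hence

$$|\Phi(P,t)-\Phi(P',t)|<n\pi.$$

The function $\Phi(P_\lambda,t)-n\psi(\lambda,t)$ is continuous in $t$ and constant modulo $2\pi$. It therefore equals a constant $-n\phi(\lambda)$. Dividing by $n$ removes the dimension:

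$$|\psi(\lambda,t)-\phi(\lambda)-\psi(\lambda',t)+\phi(\lambda')|<\pi\qquad\text{for }\lambda,\lambda'\in\mathcal D. \tag{11}$$

In particular $\phi$ is bounded. At each boundary point $z(b)$ choose one of its limit values and call it $\phi(b)$. This defines an $\ell$-periodic function.

Let $a<t<b<a+\ell$, and pass to the limit $\lambda\to z(b)$, $\lambda'\to z(a)$ in (11). By (3), $\psi(z(a),t)=\chi(a,t)+\pi$. We obtain

$$\phi(b)-\phi(a)\le\chi(t,b)-\chi(a,t).$$

If $a$ and $b$ are not corners, letting $t$ tend to either end gives

$$\phi(b)-\phi(a)\le\min\{\chi(a,b)-\tau(a),\ \tau(b)-\chi(a,b)\}=\tfrac12\big(\tau(b)-\tau(a)-|\omega(a,b)|\big).$$

Thus $\tau-2\phi$ is a majorant of mass $2\pi$. $\square$

#### 4.3.2 Sufficiency

**Lemma 7** *Let $\mu$ be a majorant of mass $2\pi$ with all jumps at most $\pi$, and put $\theta=(\tau+\mu)/2$. Then (5) with $w(z(t))=je^{-j\theta(t)}$ is a model of degree one.*

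**Proof** We have $\theta(t+\ell)=\theta(t)+2\pi$. Since $|\gamma|<\pi$, every jump of $\theta$ is smaller than $\pi$ in absolute value.

Let $m\in\mathcal C$ and let $\alpha(t)$ be a continuous argument of $-m(z(t))$. Then $\alpha(t)-\theta(t\pm)$ lies in one of the intervals $(0,\pi)+2k\pi$. The jumps of $\theta$ are too small to change $k$, so $k$ is constant. It follows that $\alpha$ increases by $2\pi$ per period, and $m$ has one zero in $\mathcal D$. This is (M1).

Put $\phi=(\tau-\mu)/2$, which is periodic. For $a<b<a+\ell$ in the domain of $\mu$,

$$\psi(z(b),a)-\theta(a)-\phi(b)=\tfrac12\big(\omega(a,b)+\mu(b)-\mu(a)\big)\in[0,\pi].$$

The lower bound is (4) on $(a,b)$, and the upper bound is (4) on $(b,a+\ell)$. Consequently the bounded harmonic function

$$f(\lambda)=\psi(\lambda,a)-\theta(a)-\psi(\lambda,a')+\theta(a')$$

has boundary values at most $\pi$, except at finitely many points. By the extended maximum principle [12], $f\le\pi$ in $\mathcal D$. Taking limits, the same holds for all $a,a'$ and all one-sided values of $\theta$.

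If $z(a)\ne z(a')$, then $f$ is not constant, so $f<\pi$ in $\mathcal D$. If $z(a)=z(a')$, then $|f|$ is zero or the size of a jump of $\theta$, so again $f<\pi$.

For fixed $\lambda\in\mathcal D$, the values $\psi(\lambda,t)-\theta(t\pm)$ therefore form a compact set of diameter less than $\pi$. They lie in some interval $(\phi_0,\phi_0+\pi)$. This says that $e^{-j\phi_0}(s-\lambda)\in\mathcal C$, which is (M2). $\square$

If $\mathcal D$ is symmetric, this model can be made real. Parametrize $\Gamma$ so that $z(-t)=z(t)^\star$. Then $\tau(t)+\tau(-t)$ is constant, and $(\mu(t)-\mu(-t))/2$ is again a majorant of mass $2\pi$ with jumps at most $\pi$. Adding a constant to it, we arrange that $\theta(t)+\theta(-t)=\pi$. This means that $w(s^\star)=w(s)^\star$.

#### 4.3.3 Main Result

**Theorem 2** *For a region $\mathcal D$ the following statements are equivalent.*

(i) *$\mathcal D$ has a model of degree one.*

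(ii) *Every complex plant has a static convex description.*

(iii) *$\Gamma$ is a single curve and $\mathrm{tw}\,\mathcal D\le2\pi$.*

*If $\Gamma$ is a single curve, they are also equivalent to*

(iv) *At least one controllable plant has a static convex description.*

*If $\mathcal D$ is symmetric, they are also equivalent to*

(v) *For some $n\ge2$, the real $\mathcal D$-stable $n\times n$ matrices are exactly the quotients $HG^{-1}$ over a non-empty convex set of real pairs $(G,H)$, with $G$ invertible, that is invariant under $(G,H)\mapsto(UGU^T,UHU^T)$ for all orthogonal $U$.*

*In that case the model can be taken real. If $\mathcal D$ is semialgebraic and bounded by a single curve with $\mathrm{tw}\,\mathcal D<2\pi$, the static condition can be taken to be a finite LMI (7).*

**Proof** Lemma 2 gives (i) ⇒ (ii), and (ii) ⇒ (iv) is trivial. Lemmas 5 and 6, applied to the scalar plant, give (ii) ⇒ (iii). Lemmas 1 and 7 give (iii) ⇒ (i).

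For (iv) ⇒ (iii), apply Lemma 6 to the pencils $AG+BY-sG$. By controllability, all poles can be placed at any given $\lambda\in\mathcal D$, which provides $P_\lambda$.

For (iii) ⇒ (v), take a real model and the real pairs with $sG-H\in\mathcal C_2$.

Now assume (v). Let $R(\lambda)$ be the real $2\times2$ matrix of multiplication by $\lambda$. Let $\mathcal S$ be the set of $(g,h)\in\mathbb C^2$ such that $(R(g)\oplus G',R(h)\oplus H')$ belongs to the given set for some $G',H'$. It is convex, and its quotients $h/g$ lie in $\mathcal D$.

Given $\lambda\in\mathcal D$, take a real $\mathcal D$-stable matrix $F=R(\lambda)\oplus F'$. This is possible for odd $n$ too, since non-emptiness then forces $\mathcal D$ to contain a real point. Take a pair $(G,FG)$ in the given set and average it over the four powers of $U=R(j)\oplus I$, which commutes with $F$. The averaged $G$ commutes with $U$, so it has the form $R(g)\oplus G'$. Hence $(g,\lambda g)\in\mathcal S$. Thus $\mathcal S$ is a static convex description for the scalar plant, and Lemmas 5 and 6 give (iii).

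For the last assertion, the Appendix provides a semialgebraic weight, and Lemma 3 applies. $\square$

**Remark 1** The block companion matrix of $s^dI+A_{d-1}s^{d-1}+\dots+A_0$ is the closed loop of a chain of integrators with gain $-[A_0\ \cdots\ A_{d-1}]$. Under (iii), we therefore obtain a convex parametrization of all monic $\mathcal D$-stable polynomial matrices of any given size and degree.

**Remark 2** Finite approximations are available for all regions. Given a compact set $E\subset\mathcal D$, a model contains an open polyhedral cone in which every point of $E$ occurs as a zero. To see this, take a small polyhedral neighborhood of one polynomial for each point of $E$, and use compactness. The facets of this cone give finitely many LMIs of size $n$. They guarantee $\mathcal D$-stability and lose no gain whose poles lie in $E$.

## 5 Illustration

### 5.1 Union of Disks

Let $\mathcal D$ be the union of $N$ disks $|s-c_k|<r_k$ with distinct centers, and let $q=\prod(s-c_k)$. The polynomials $m$ such that

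$$\frac{m}{q}=m_0+\sum_k\frac{m_k}{s-c_k},\qquad\mathrm{Re}\,m_0>\sum_k\frac{|m_k|}{r_k},$$

form a model. Indeed, $m/q$ has positive real part on $\mathcal D^C$, and $(s-\lambda)/(s-c_k)$ has this form when $\lambda$ lies in the $k$-th disk.

Write $G=q\sum G_k/(s-c_k)$ and $Y=q\sum Y_k/(s-c_k)$, and put $Z_k=(c_kI-A)G_k-BY_k$. The design LMI (7) becomes

$$\begin{bmatrix}r_kP_k&Z_k\\ Z_k^\star&r_kP_k\end{bmatrix}\succ0\quad(k=1,\dots,N),\qquad \mathrm{He}\sum_kG_k\succ\sum_kP_k .$$

For disjoint disks, no model has smaller degree. The number of zeros in each disk is constant on a convex set of polynomials satisfying (M1), and by (M2) it is at least one.

### 5.2 Discrete-Time Damping

Let $0<\zeta<1$, $\delta=\arcsin\zeta$, $\kappa=\tan\delta$ and $e^{-\kappa\pi}<r\le1$. Sampled poles with damping ratio greater than $\zeta$ and modulus less than $r$ fill the region

$$\mathcal D(\zeta,r)=\{\varrho e^{jt}:\ |t|\le\pi,\ \ 0\le\varrho<\min(r,e^{-\kappa|t|})\}.$$

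It has corners with $\gamma$ of both signs. Hence no Möbius map makes it, or its exterior, convex.

Define $t_0$ by $r=e^{-\kappa t_0}$. Let $\sigma$ be the $2\pi$-periodic function equal to $0$ for $|t|<t_0$ and to $\mathrm{sign}\,t$ for $t_0<|t|<\pi$. Let $z(t)$ be the boundary point with polar angle $t$.

**Theorem 3** *We have $\mathrm{tw}\,\mathcal D(\zeta,r)\le8\arcsin\zeta$, with equality when $r=1$. Hence $\mathcal D(\zeta,1)$ satisfies the conditions of Theorem 2 if and only if $\zeta\le1/\sqrt2$.*

*For $\zeta\le1/\sqrt2$ and a real plant, the real gains placing all poles in $\mathcal D(\zeta,r)$ are exactly the quotients $YG^{-1}$ of the real solutions of*

$$\mathrm{He}\Big[e^{-j(\delta\sigma(t)+(1-\delta/\pi)t)}\big(z(t)G-AG-BY\big)\Big]\succ0,\qquad0\le t\le\pi, \tag{12}$$

*where $\sigma$ takes its one-sided values from within $[0,\pi]$.*

**Proof** Since $z'=(j-\kappa\sigma)z$, we have $\tau=t+\pi/2+\delta\sigma$. Put

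$$x=\frac{b-a}{2}\in(0,\pi),\qquad p=\frac\kappa2\int_a^b\sigma.$$

The chord $z(b)-z(a)$ is a positive multiple of $e^{j(a+b)/2}\sinh(-p+jx)$. Hence $\chi(a,b)=(a+b)/2+\pi/2+\eta$ and

$$\omega(a,b)=2\eta-\delta\,(\sigma(a)+\sigma(b)),\qquad\text{where }\eta=\arctan(\tanh p\,\cot x).$$

Since $\sigma$ has mean zero, $|p|\le\kappa\min(x,\pi-x)$. It follows that $|\eta|\le\delta$.

Let $V$ be the variation of $\sigma$ on $[a,b]$. We claim that

$$|\omega(a,b)|\le\delta V+\frac{2\delta}{\pi}(b-a). \tag{13}$$

We use the fact that $|h-\sigma(a)|+|h-\sigma(b)|\le V$ for any $h$ between the extreme values of $\sigma$ on $[a,b]$. There are three cases.

- If $b-a\ge\pi$, then $h=0$ is such a value, and $2|\eta|\le2\delta$ is at most the last term of (13).
- If $b-a<\pi$ and $\sigma$ is not identically $1$ or $-1$ on $[a,b]$, then $0$ lies between the extreme values and $\eta$ has the sign of $p$. So $h=\eta/\delta$ is such a value, and $|\omega|\le\delta V$.
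- Otherwise, by symmetry, we may assume $\sigma=1$ on $[a,b]$. Then $p=\kappa x$ with $x<\pi/2$.

In the third case, write $S=\sinh\kappa x$ and $C=\cosh\kappa x$. Differentiation gives

$$\eta''(x)=-\frac{2\,(\kappa C\sin x-S\cos x)(C\sin x+\kappa S\cos x)}{(S^2+\sin^2x)^2}.$$

This is negative because $\kappa\tan x>\tanh\kappa x$. Since $\eta(0+)=\delta$ and $\eta(\pi/2)=0$, concavity gives $\eta\ge\delta(1-2x/\pi)$. Hence $|\omega|=2(\delta-\eta)\le4\delta x/\pi$, which completes the proof of (13).

The variation of $\sigma$ over a period is $4$, so (13) provides a majorant of mass $8\delta$.

Now let $r=1$. By Lemma 1(b), every majorant jumps by at least $2\delta$ at $0$ and at $\pi$. It also increases by at least $|\omega(0+,\pi-)|=2\delta$ on each of the two open spiral arcs. Its mass is therefore at least $8\delta$.

Finally, let $\delta\le\pi/4$, so that $1-2\delta/\pi\ge2\delta/\pi$. Put

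$$\mu(t)=\frac\pi2+\delta\sigma(t)+\Big(1-\frac{2\delta}{\pi}\Big)t\quad\text{for }|t|<\pi,$$

and extend it with mass $2\pi$. Its jump at $\pi$ is $2\delta$. By (13) it is a majorant, and all its jumps are at most $\pi/2$. The weight of Lemma 7 is the exponential in (12), and the model is real. For real data, the inequalities with $t<0$ are conjugate to those with $t>0$. Lemma 2 concludes the proof. $\square$

## 6 Conclusion

For regions bounded by finitely many disjoint piecewise $C^2$ curves without cusps, state-feedback pole clustering has a convex formulation that loses no static gain. The price is controller dynamics, of order proportional to that of the plant. The twist decides when this price can be avoided, and for discrete-time damping the threshold is $\zeta=1/\sqrt2$.

The results have limits. The impossibility statements concern the substitution $K=YG^{-1}$, and for real gains they assume orthogonal invariance. The vertex condition of Corollary 1 is sufficient only. We have not decided whether every semialgebraic region of twist exactly $2\pi$ has a finite static LMI. It would also be useful to know the least degree of a model when the twist exceeds $2\pi$, starting with damping ratios above $1/\sqrt2$.

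## Appendix

Let $\mathcal D$ be semialgebraic and bounded by one curve, parametrized by arc length, with $T=\mathrm{tw}\,\mathcal D<2\pi$. We construct a majorant for which the weight of Lemma 7 is semialgebraic.

By Lemma 1, there is a majorant of mass $T$ of the form $\mu_1+\mu_2$. Here $\mu_1$ is a step function with jumps $|\gamma|$ at the corners, and $\mu_2$ is non-decreasing.

Let $v$ be the sum of a step function with jumps $\varepsilon$ at the corners and of the variation functions of $\arctan(\varepsilon\,\mathrm{Re}\,z)$ and $\arctan(\varepsilon\,\mathrm{Im}\,z)$. Fix $\varepsilon>0$ so small that $v$ increases by less than $2\pi-T$ per period. There is $\varepsilon_1>0$ such that $v(b)-v(a)\ge\varepsilon_1(b-a)$ for $a<b$.

As $b-a\to0$, we have $|\omega(a,b)|=o(b-a)$ uniformly on arcs without a corner, and $|\omega(a,b)|\le|\gamma|+o(1)$ on arcs containing one. Hence there is $h>0$ such that $\mu_1+v$ satisfies the inequality in (4) whenever $b-a<h$.

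Choose a non-decreasing step function $\mu_3$ with finitely many jumps per period, the same increase per period as $\mu_2$, and $|\mu_3-\mu_2|\le\varepsilon_1h/2$. Then $\mu_1+\mu_3+v$ satisfies the inequality in (4) for $b-a\ge h$ as well. One further jump brings its mass to $2\pi$.

The resulting majorant $\mu$ is piecewise a constant plus signed arctangents of semialgebraic functions. Thus $e^{j\mu}$ is semialgebraic on $\Gamma$. This property survives the modification in Lemma 1(c) and the symmetrization after Lemma 7. Finally, $w$ is piecewise continuous and $w^2=-e^{-j\tau}e^{-j\mu}$, so $w$ is semialgebraic.

## References

[1] O. Bachelier and B. Pradin, "Bounds for Uncertain Matrix Root-Clustering in a Union of Subregions", *International Journal of Robust and Nonlinear Control*, Vol. 9, pp. 333–359, 1999.

[2] M. Chilali and P. Gahinet, "$\mathcal H_\infty$ Design with Pole Placement Constraints: An LMI Approach", *IEEE Transactions on Automatic Control*, Vol. 41, No. 3, pp. 358–367, 1996.

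[3] N. Choudhary, N. Gillis and P. Sharma, "Characterizing Matrices with Eigenvalues in an LMI Region: A Dissipative-Hamiltonian Approach", arXiv:2210.07326.

[4] C. Farges, M. Moze and J. Sabatier, "Pseudo-State Feedback Stabilization of Commensurate Fractional Order Systems", *Automatica*, Vol. 46, No. 10, 2010.

[5] D. Henrion, O. Bachelier and M. Šebek, "$\mathcal D$-Stability of Polynomial Matrices", *International Journal of Control*, Vol. 74, No. 8, 2001.

[6] D. Henrion, M. Šebek and V. Kučera, "Positive Polynomials and Robust Stabilization with Fixed-Order Controllers", *IEEE Transactions on Automatic Control*, Vol. 48, No. 7, 2003.

[7] D. Krokavec and A. Filasová, "A New D-Stability Area for Linear Discrete-Time Systems", *Archives of Control Sciences*, Vol. 29, No. 1, pp. 5–23, 2019.

[8] R. B. Kusner and J. M. Sullivan, "Möbius Energies for Knots and Links, Surfaces and Submanifolds", in *Geometric Topology*, AMS/International Press, 1997.

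[9] C.-K. Li and L. Rodman, "Numerical Range of Matrix Polynomials", *SIAM Journal on Matrix Analysis and Applications*, Vol. 15, No. 4, 1994.

[10] T. Netzer and D. Plaumann, "Geometry of Linear Matrix Inequalities", *Birkhäuser*, 2023.

[11] M. C. de Oliveira, J. Bernussou and J. C. Geromel, "A New Discrete-Time Robust Stability Condition", *Systems and Control Letters*, Vol. 37, No. 4, 1999.

[12] T. Ransford, "Potential Theory in the Complex Plane", *Cambridge University Press*, 1995.

[13] A. Rantzer and A. Megretski, "A Convex Parameterization of Robustly Stabilizing Controllers", *IEEE Transactions on Automatic Control*, Vol. 39, No. 9, 1994.

[14] R. T. Rockafellar, "Convex Analysis", *Princeton University Press*, 1970.

[15] C. Scheiderer, "Semidefinite Representation for Convex Hulls of Real Algebraic Curves", *SIAM Journal on Applied Algebra and Geometry*, Vol. 2, No. 1, 2018. arXiv:1208.3865.

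[16] P. Schuchert and A. Karimi, "A Convex Set of Robust $\mathcal D$-Stabilizing Controllers Using Cauchy's Argument Principle", *IFAC Symposium on Robust Control Design*, 2022.

[17] V. L. Wisniewski, E. T. Maddalena and R. B. Godoy, "Discrete-Time Regional Pole-Placement Using Convex Approximations: Theory and Application to a Boost Converter", *Control Engineering Practice*, Vol. 91, 104102, 2019.

[18] "When Can a Control Problem Be Turned into an LMI? Algebraic and Topological Obstructions to Convexification", arXiv:2612.42821.
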